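# A Short Proof of the Regret Bound for Active Cache Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolobov, Bubeck and Zimmert (2020) established an $O(T^{2/3})$ adversarial regret bound for MirrorSync, an algorithm that learns how often to refresh cached items. The most involved part of their proof bounds the cost of reserving bandwidth for exploration, by comparing the KKT conditions of three convex programs. This paper replaces that comparison with one operation: clipping the benchmark's refresh rates at a common level. The resulting proof is short and self-contained, needs no smoothness of the costs, and gives the full stated bound for the same algorithm with the same parameters.

## 1. Introduction

In a *synchronization bandit* (Kolobov et al., 2020), an agent maintains copies of $K$ changing files. Each copy is penalized continually, at a rate of at most $U$ that grows with the copy's age. The agent sees the penalty only when it downloads the file. It must divide a bandwidth $B$ among the files, giving each a refresh rate of at least $r_{\min}$. The main result of Kolobov et al. (their Corollary 1) states that over $T$ rounds their algorithm MirrorSync has regret at most

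$$3U\,T^{2/3}\log^{1/3}\!\Big(\frac{B}{r_{\min}K}\Big).$$

MirrorSync spends part of its bandwidth on exploration, while its benchmark does not. The analysis therefore has to fit the benchmark into a budget that is smaller by a factor $1+\varepsilon$. Dividing every rate by $1+\varepsilon$ does not work, because small rates may fall below $r_{\min}$. A Lipschitz estimate does not work either, because gradients can scale as $1/r_{\min}$. The original proof introduces an intermediate feasible set and compares the optimal policies of three sets. It uses KKT conditions to order their coordinates and to locate the largest gradient.

**Proof idea and outline.** We take the bandwidth only from the most frequently refreshed files, by clipping all benchmark rates at one level $h$. This level is at least the average of the clipped rates. Hence no rate falls below $r_{\min}$, and the rates with potentially large gradients are not touched. The benchmark's optimality plays no role.

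Section 2 states the model. Section 3 gives the one inequality about policy costs that the proof uses. Section 4 recalls MirrorSync, Section 5 bounds its regret, and Section 6 discusses earlier work. The Appendix contains the deferred proofs, which use only elementary calculus and probability.

**Contributions.**

**(1)** We bound the cost of exploration by a clipping argument of a few lines, obtaining $\varepsilon UT$ in place of $2\varepsilon UT$. This is optimal up to a factor $1+\varepsilon$.

**(2)** We prove the whole regret bound without Hessians, convex conjugates, Lagrange multipliers or an imported mirror descent theorem.

**(3)** We obtain the stated constant $3$. The two estimates in the original proof add up to $4$.

## 2. Model formalization

There are $K$ arms, one per file, and time is continuous. An arm can be played in two modes. A **sync** play reveals the arm's instantaneous cost and then resets its *age* $\tau$ to zero. A **probe** play reveals the cost and leaves the age unchanged. Costs accrue whether or not they are observed.

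Learning takes place in rounds $t=1,\dots,T$, each starting with all ages at zero. An oblivious adversary fixes the distribution $c_k^t(\tau)$ of arm $k$'s cost at age $\tau$ in round $t$. Conditionally on the earlier rounds and on the current round's play times, an observation at age $\tau$ has this distribution.

**Assumption 1.** *(Boundedness) Every $c_k^t(\tau)$ is supported in $[0,U]$, where $U>0$.*

**Assumption 2.** *(Monotonicity) The mean $\bar c_k^{\,t}(\tau)$ of $c_k^t(\tau)$ is non-decreasing in $\tau$.*

The original model also requires zero cost at age zero and monotone sequences of observations. We need neither. Observations within a round may be arbitrarily dependent.

## 3. Periodic policies and their costs

This section concerns a single round, so we omit the superscript $t$.

**Policy costs.** The policy with rates $\mathbf r=(r_1,\dots,r_K)$ syncs arm $k$ every $1/r_k$ time units. By time $H$, that arm has completed $\lfloor r_kH\rfloor$ periods, and the unfinished period has cost at most $U/r_k$. Dividing by $H$ and letting $H\to\infty$ gives the long-run expected costs

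$$J_k(r)\triangleq r\int_0^{1/r}\bar c_k(\tau)\,d\tau,\qquad J(\mathbf r)\triangleq\frac1K\sum_{k=1}^K J_k(r_k).$$

**Comparing two rates.** The effect of changing a rate is controlled by how much the mean cost at the end of a period exceeds its average over the period:

$$a_k(r)\triangleq\bar c_k(1/r)-J_k(r).$$

**Lemma 1.** *For all $r,x>0$, we have $0\le a_k(r)\le U$ and*

$$J_k(r)-J_k(x)\le a_k(r)\Big(\frac xr-1\Big).$$

*Proof.* Given in Appendix A. ∎

**Policy constraints.** Let $0<r_{\min}\le r_{\max}$. For an exploration probability $\varepsilon\in[0,1]$, define

$$\mathcal K_\varepsilon\triangleq\Big\{\mathbf x\in\Big[r_{\min},\frac{r_{\max}}{1+\varepsilon}\Big]^K\ \Big|\ \sum_k x_k=\frac B{1+\varepsilon}\Big\}.$$

The benchmark uses $\mathcal K_0$, and the learner uses $\mathcal K_\varepsilon$ for some $\varepsilon>0$. We write

$$\rho\triangleq\frac{B}{(1+\varepsilon)K},\qquad L\triangleq\log\Big(\frac B{r_{\min}K}\Big).$$

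MirrorSync is defined only if $\mathcal K_\varepsilon$ is nonempty. This is implicit in the original statement, and we assume it throughout. Since $\rho$ is the average coordinate of any point of $\mathcal K_\varepsilon$, the assumption is equivalent to

$$r_{\min}\le\rho\le\frac{r_{\max}}{1+\varepsilon}.\tag{1}$$

In particular, $L>0$.

## 4. Online learning with MirrorSync

We recall the algorithm of Kolobov et al. (2020). Its initial point minimizes $-\sum_k\log x_k$ over $\mathcal K_\varepsilon$. By (1) and the AM–GM inequality, this point is $(\rho,\dots,\rho)$.

> **Algorithm 1: MirrorSync**, with exploration probability $\varepsilon$ and learning rate $\eta$
>
> Set $\mathbf r^1=(\rho,\dots,\rho)$. In each round $t=1,\dots,T$, of length $1/r_{\min}$:
>
> 1. Sync each arm $k$ every $1/r_k^t$ time units. In each period, independently with probability $\varepsilon$, probe it at a uniformly random time.
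> 2. For arm $k$'s first period, let $\beta_k^t\in\{0,1\}$ indicate a probe. Let $\hat p_k^t$ be the probe observation (zero if there is none), and let $\hat c_k^t$ be the observation at the closing sync. Set
> $$g_k^t=\frac{\beta_k^t\,(\hat p_k^t-\hat c_k^t)}{\varepsilon K r_k^t}.$$
> 3. Update
> $$\mathbf r^{t+1}=\operatorname*{arg\,min}_{\mathbf x\in\mathcal K_\varepsilon}\Big\{\eta\langle\mathbf x,\mathbf g^t\rangle+\sum_k\Big(\frac{x_k}{r_k^t}-\log\frac{x_k}{r_k^t}-1\Big)\Big\}.$$

A sync that falls exactly at the end of a round belongs to that round. Thus every arm yields an estimate in every round, as the original description requires.

**Rescaled estimates.** Put $z_k^t\triangleq-\eta\, r_k^t g_k^t$. After dropping terms that do not depend on $\mathbf x$, the update becomes

$$\mathbf r^{t+1}=\operatorname*{arg\,min}_{\mathbf x\in\mathcal K_\varepsilon}\sum_k\Big((1-z_k^t)\frac{x_k}{r_k^t}-\log x_k\Big).\tag{2}$$

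Let $\mathbb E_t$ denote expectation conditional on the rounds before $t$, which determine $\mathbf r^t$. Up to scaling, $z_k^t$ estimates the coefficient in Lemma 1.

**Lemma 2.** *For every arm $k$ and round $t$,*

$$\mathbb E_t[z_k^t]=\frac\eta K\,a_k^t(r_k^t),\qquad |z_k^t|\le\frac{\eta U}{\varepsilon K},\qquad \mathbb E_t[(z_k^t)^2]\le\frac{\eta^2U^2}{\varepsilon K^2}.$$

*Proof.* Given in Appendix A. ∎

## 5. Regret analysis

**Regret.** Following Kolobov et al., let

$$\operatorname{Reg}(\mathbf v)\triangleq\mathbb E\Big[\sum_{t=1}^T J^t(\mathbf r^t)\Big]-\sum_{t=1}^T J^t(\mathbf v),\qquad \operatorname{Reg}\triangleq\max_{\mathbf v\in\mathcal K_0}\operatorname{Reg}(\mathbf v).$$

For any $\mathbf v\in\mathcal K_0$ and $\mathbf u\in\mathcal K_\varepsilon$,

$$\operatorname{Reg}(\mathbf v)=\underbrace{\operatorname{Reg}(\mathbf u)}_{\text{in-policy regret}}+\underbrace{\sum_{t=1}^T\big(J^t(\mathbf u)-J^t(\mathbf v)\big)}_{\text{exploration gap}}.\tag{3}$$

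The original analysis takes $\mathbf u$ to be the best point of $\mathcal K_\varepsilon$. We will construct $\mathbf u$ directly from $\mathbf v$.

**In-policy regret.** Moving from $\mathbf r^{t+1}$ toward $\mathbf u$ cannot decrease the objective in (2). Combined with $\log y\le y-1$, this gives an inequality that telescopes over the rounds. The result is Theorem 5.1 of Kolobov et al.

**Theorem 5.1.** *If $0<\eta\le\frac{K\varepsilon}{2U}$, then every $\mathbf u\in\mathcal K_\varepsilon$ satisfies*

$$\operatorname{Reg}(\mathbf u)\le\frac{KL}\eta+\frac{\eta U^2T}{\varepsilon K}.$$

*Proof.* Given in Appendix A. ∎

**Exploration gap.** Clip $\mathbf v$ at a level $h$ that removes exactly the excess bandwidth, $\varepsilon K\rho$. By Lemma 1, each unit removed costs at most $U/(Kh)$. Since $h\ge\rho$, the total cost is at most $\varepsilon U$.

**Lemma 3.** *For every $\mathbf v\in\mathcal K_0$ there is a $\mathbf u\in\mathcal K_\varepsilon$, not depending on the costs, such that $J^t(\mathbf u)-J^t(\mathbf v)\le\varepsilon U$ in every round $t$.*

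*Proof.* Given in Appendix A. ∎

The two bounds combine to give the main result.

**Corollary 1.** *Let $T>8L$. With $\varepsilon=(L/T)^{1/3}$ and $\eta=\frac KU\sqrt{L\varepsilon/T}$, MirrorSync satisfies*

$$\operatorname{Reg}\le 3U\,T^{2/3}\log^{1/3}\!\Big(\frac B{r_{\min}K}\Big).$$

*Proof.* We have $L=\varepsilon^3T$, so $\eta=K\varepsilon^2/U$. The condition $T>8L$ gives $\varepsilon<1/2$, hence $\eta<K\varepsilon/(2U)$. Given $\mathbf v\in\mathcal K_0$, take $\mathbf u$ from Lemma 3. By (3) and Theorem 5.1,

$$\operatorname{Reg}(\mathbf v)\le\frac{KL}\eta+\frac{\eta U^2T}{\varepsilon K}+\varepsilon UT.$$

Each of the three terms equals $\varepsilon UT=UT^{2/3}L^{1/3}$. ∎

**A note on tightness.** In every round, let each arm cost $0$ up to age $K/B$ and $U$ afterwards. Then $J_k(r)=U\max\{0,\,1-rK/B\}$. The uniform point of $\mathcal K_0$ has cost zero, while every $\mathbf r\in\mathcal K_\varepsilon$ has

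$$J(\mathbf r)\ge U\Big(1-\frac1B\sum_k r_k\Big)=\frac{\varepsilon U}{1+\varepsilon}.$$

So Lemma 3 is optimal up to the factor $1+\varepsilon$. On this instance, MirrorSync tuned as in Corollary 1 has regret at least $\frac23UT^{2/3}L^{1/3}$.

## 6. Related work

*Kolobov et al. (2020)* is the closest work, and it contains the only earlier proof of the bound that we know of. The model, the algorithm, the decomposition (3), and the statements of Theorem 5.1 and Corollary 1 are theirs. The two proofs differ as follows.

| Step | Original proof | This proof |
|---|---|---|
| Policy costs | Convexity from the Hessian, which differentiates $\bar c_k$ | One integral inequality, valid also for discontinuous $\bar c_k$ |
| In-policy regret | Theorem 28.4 of Lattimore and Szepesvári (2020), with a conjugate-domain check and unconstrained auxiliary iterates | One directional derivative and a telescoping sum |
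| Exploration gap | Three optimizers, three uses of KKT conditions, and an $\ell_\infty$–$\ell_1$ estimate, giving $2\varepsilon UT$ | The choice $u_k=\min\{v_k,h\}$, giving $\varepsilon UT$ |

*Log-barrier mirror descent* was analyzed by Foster et al. (2016), Agarwal et al. (2017), and Wei and Luo (2018). Our proof of Theorem 5.1 is the standard first-order argument for mirror descent (Beck and Teboulle, 2003), written in coordinates, and we claim no new technique there. Its potential is the Bregman divergence up to an additive constant. The scalar bound $-\log(1-z)\le z+z^2$ also appears in Kolobov et al. Lemma 1 is the supporting-line inequality for the perspective of a convex function (Boyd and Vandenberghe, 2004, §3.2.6).

*Moving the benchmark into a smaller feasible set* is a familiar step in bandit analysis, usually done by shrinking toward a center (Flaxman et al., 2005). Capping large coordinates is also known: Warmuth and Kuzmin (2008) apply it to the learner's weights. In Lemma 3 the cap is applied to the benchmark, where it enforces all the rate constraints and controls the cost at once.

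*Other models of learning to refresh* have different feedback and guarantees. Upadhyay et al. (2020) obtain $O(\sqrt T)$ regret for pages with fixed Poisson change rates. Tripathi and Modiano (2021) study adversarial age-dependent costs in slotted time.

## 7. Conclusion

The regret bound for MirrorSync follows from one inequality on policy costs, used twice. With a telescoping potential, it compares the learner to a clipped benchmark. With a count of the removed bandwidth, it compares the clipped benchmark to the original one. The second comparison holds round by round, so the structure of optimal refresh policies is never needed.

# APPENDIX

## A. Proofs

**Lemma 1.** *For all $r,x>0$, we have $0\le a_k(r)\le U$ and $J_k(r)-J_k(x)\le a_k(r)\,(x/r-1)$.*

*Proof.* The number $J_k(r)$ is the average of $\bar c_k$ over $[0,1/r]$. Hence $0\le J_k(r)\le\bar c_k(1/r)\le U$, which gives the first claim. Whichever of $r$ and $x$ is larger, monotonicity of $\bar c_k$ gives

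$$\frac{J_k(x)}x-\frac{J_k(r)}r=\int_{1/r}^{1/x}\bar c_k(\tau)\,d\tau\ \ge\ \Big(\frac1x-\frac1r\Big)\bar c_k(1/r).$$

Multiply by $x$ and substitute $\bar c_k(1/r)=J_k(r)+a_k(r)$ to get $J_k(x)\ge J_k(r)+(1-x/r)\,a_k(r)$. ∎

**Lemma 2.** *We have $\mathbb E_t[z_k^t]=\frac\eta K a_k^t(r_k^t)$, $\ |z_k^t|\le\frac{\eta U}{\varepsilon K}$, and $\mathbb E_t[(z_k^t)^2]\le\frac{\eta^2U^2}{\varepsilon K^2}$.*

*Proof.* By definition, $z_k^t=\frac{\eta}{\varepsilon K}\beta_k^t(\hat c_k^t-\hat p_k^t)$, where $\beta_k^t=1$ with probability $\varepsilon$. Given the past and $\beta_k^t=1$, the sync observation has mean $\bar c_k^{\,t}(1/r_k^t)$. The probe observation has mean $J_k^t(r_k^t)$, because its age is uniform on $[0,1/r_k^t]$. This proves the identity. Both bounds follow from $|\hat c_k^t-\hat p_k^t|\le U$. ∎

**Lemma 3.** *For every $\mathbf v\in\mathcal K_0$ there is a $\mathbf u\in\mathcal K_\varepsilon$, not depending on the costs, such that $J^t(\mathbf u)-J^t(\mathbf v)\le\varepsilon U$ in every round $t$.*

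*Proof.* The continuous function $S(h)=\sum_k\min\{v_k,h\}$ satisfies

$$S(\rho)\le K\rho=\sum_k\frac{v_k}{1+\varepsilon}\le S\Big(\frac{r_{\max}}{1+\varepsilon}\Big).$$

By (1) and the intermediate value theorem, $S(h)=K\rho$ for some $h\in[\rho,\frac{r_{\max}}{1+\varepsilon}]$. Put $u_k=\min\{v_k,h\}$. Since $h\ge\rho\ge r_{\min}$, we have $\mathbf u\in\mathcal K_\varepsilon$.

For each $k$, either $u_k=v_k$ or $u_k=h<v_k$. Lemma 1 therefore gives

$$J^t(\mathbf u)-J^t(\mathbf v)\le\frac UK\sum_k\frac{v_k-u_k}{u_k}=\frac U{Kh}\sum_k(v_k-u_k)=\frac{U\,\varepsilon K\rho}{Kh}\le\varepsilon U.\qquad∎$$

**Theorem 5.1.** *If $0<\eta\le\frac{K\varepsilon}{2U}$, then $\operatorname{Reg}(\mathbf u)\le\frac{KL}\eta+\frac{\eta U^2T}{\varepsilon K}$ for every $\mathbf u\in\mathcal K_\varepsilon$.*

*Proof.* Define the potential

$$\Phi(\mathbf x)\triangleq\sum_k\Big(\frac{u_k}{x_k}+\log x_k\Big).$$

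Fix a round $t$, and write $\mathbf r=\mathbf r^t$, $\mathbf s=\mathbf r^{t+1}$ and $z_k=z_k^t$. Lemma 2 gives $|z_k|\le1/2$, so

$$-\log(1-z_k)-z_k=\sum_{n\ge2}\frac{z_k^n}n\le\frac{z_k^2}{2(1-|z_k|)}\le z_k^2.\tag{4}$$

The set $\mathcal K_\varepsilon$ is convex, so the objective in (2) has a non-negative derivative at its minimizer $\mathbf s$ in the direction $\mathbf u-\mathbf s$:

$$\begin{aligned}
0&\le\sum_k\Big(\frac{1-z_k}{r_k}-\frac1{s_k}\Big)(u_k-s_k)\\
&=\sum_k\Big((1-z_k)\frac{u_k}{r_k}-\frac{u_k}{s_k}+1-\frac{(1-z_k)s_k}{r_k}\Big)\\
&\le\Phi(\mathbf r)-\Phi(\mathbf s)-\sum_k\Big(z_k\frac{u_k}{r_k}+\log(1-z_k)\Big).
\end{aligned}$$

The last step uses $1-y\le-\log y$ with $y=(1-z_k)s_k/r_k>0$. Together with (4), this yields

$$\sum_k z_k\Big(\frac{u_k}{r_k}-1\Big)\le\Phi(\mathbf r)-\Phi(\mathbf s)+\sum_k z_k^2.\tag{5}$$

By Lemmas 2 and 1, the left side has conditional expectation

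$$\frac\eta K\sum_k a_k^t(r_k)\Big(\frac{u_k}{r_k}-1\Big)\ \ge\ \eta\big(J^t(\mathbf r)-J^t(\mathbf u)\big).\tag{6}$$

Take expectations in (5), apply the second-moment bound of Lemma 2, and sum over the rounds:

$$\eta\operatorname{Reg}(\mathbf u)\le\Phi(\mathbf r^1)-\mathbb E\big[\Phi(\mathbf r^{T+1})\big]+\frac{\eta^2U^2T}{\varepsilon K}.$$

Since $\sum_k u_k=K\rho$, we have $\Phi(\mathbf r^1)=K+K\log\rho$. Since $u_k/x_k\ge1+\log(u_k/x_k)$, every positive $\mathbf x$ satisfies

$$\Phi(\mathbf x)\ge K+\sum_k\log u_k\ge K+K\log r_{\min}.$$

The potential thus drops by at most $K\log(\rho/r_{\min})\le KL$. Dividing by $\eta$ proves the theorem. ∎

**Remark.** Kolobov et al. word their Theorem 5.1 for arbitrary convex $J^t$, and their proof uses unbiased gradient estimates obeying the two size bounds of Lemma 2. The argument above covers that formulation too. The left side of (5) equals $\eta\langle\mathbf g^t,\mathbf r^t-\mathbf u\rangle$, so convexity and unbiasedness give the lower bound in (6) directly.
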